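\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Kn}{\mathsf K}
\newcommand{\prior}{P^{\rm prior}}
\newcommand{\post}{P^{\rm post}}
\newcommand{\obs}{P^{\rm obs}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The Consistent Bayesian Posterior without the Push-forward Density:\\ Optimal Sampling from Finitely Many Model Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistent Bayesian solution of a stochastic inverse problem is defined through the push-forward density of the prior, which is unknown in practice. Estimating it from $N$ model evaluations gives an error of order $N^{-s/(2s+m)}$, where $m$ is the number of outputs and $s$ is the smoothness of the density. We show that the estimation step can be removed. Suppose the push-forward density is bounded above and below on a box that carries the data. Then $N$ evaluations yield $n\le c_0N$ parameter values whose joint law is within $O(\sqrt n\,N^{-s/m})$, in total variation, of $n$ independent draws from the exact posterior. No method, adaptive or not, has a better worst-case order. For $s>m/2$ we asymptotically attain the yield of rejection sampling with a known push-forward, including its constant, and this threshold is sharp. Exactly consistent samples can also be generated in almost surely finite time. The model need only be measurable, and no constant depends on the parameter dimension.
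\end{abstract}

\noindent\textbf{Keywords:} stochastic inverse problems, data-consistent inversion, Bernoulli factory, minimax rates

\noindent\textbf{AMS subject classifications:} 65C05, 62G07, 60B10

\section{Introduction}

The inputs of a simulation model often vary between experiments and are visible only through the distribution of a few outputs, the quantities of interest (QoI). The stochastic inverse problem asks for a probability measure on the inputs that the QoI map $Q$ carries onto this observed distribution. Such a measure is called \emph{consistent}. Butler, Jakeman and Wildey \cite[Theorem 3.2]{BJW} proved that
\begin{equation}\label{eq:post}
d\post(\lambda)=\frac{g(Q(\lambda))}{p(Q(\lambda))}\,d\prior(\lambda)
\end{equation}
is consistent, where $g$ is the observed density and $p$ is the density of the push-forward of the prior. A formula of this kind also appears in Bayesian melding \cite{PR}.

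Using \eqref{eq:post} presupposes $p$, which can be learned only by running the model. In \cite{BJW}, $p$ is replaced by an estimate, the error of the posterior is bounded by a multiple of the $L^1$ error of that estimate \cite[Theorem 5.1]{BJW}, and samples are generated by rejection. For $N$ model evaluations, $m$ QoI and a density of smoothness $s$, the resulting guarantee is $N^{-s/(2s+m)}$. The case $s=2$ is the rate reported there.

Later work treats approximate QoI maps \cite{BJW2,BWZ}, continuity of the solution operator \cite{PEB}, and weighted empirical distributions \cite{BBW}. The cost of multivariate density estimation has also motivated splitting the constraint into marginals and a copula \cite{JBW,BJS}. To our knowledge, the number of model evaluations needed to sample \eqref{eq:post} has not been determined.

In this paper we realize \eqref{eq:post} without knowing or estimating $p$, at the optimal cost. Let $\mathcal E(n,N)$ be the smallest worst-case total variation error with which $n$ independent posterior samples can be imitated using $N$ model evaluations. Under the assumptions of Section~\ref{sec:problem}, our main result is
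\begin{equation}\label{eq:main}
\mathcal E(n,N)\asymp\min\bigl\{1,\ \sqrt n\,N^{-s/m}\bigr\},\qquad 1\le n\le c_0N,
\end{equation}
for every $s>0$ and $m\ge1$. This and two companion results have the following meaning.
\begin{itemize}
\item For one sample, the exponent $s/(2s+m)$, which is always below $1/2$, improves to $s/m$. For $s=2$, the rate $N^{-2/(m+4)}$ becomes $N^{-2/m}$.
\item A fixed fraction of the evaluations can be turned into posterior samples with vanishing \emph{joint} error if and only if $s>m/2$. In that case every fraction below $1/\esssup(g/p)$ is attainable, just as if $p$ were known. Independent draws from an estimated posterior cannot do this for any $s$.
\item Exact consistency is attainable with an almost surely finite number of evaluations. For methods guided by the sampled QoI, it is not attainable with finite expected cost throughout the model class.
\end{itemize}

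Rejection sampling does not need the number $1/p(x)$. It needs a coin whose probability of heads is proportional to it. We build this coin from a few nearby model outputs with a Bernoulli factory \cite{KO,NP}. Since only $O(1)$ outputs are used per proposal on average, the method works at spatial scale $N^{-1/m}$, which is too fine for consistent density estimation. The main difficulty is to share the outputs among order $N$ proposals without creating dependence or losing a logarithm.

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of \eqref{eq:main}. Section~\ref{sec:comp} treats the optimal yield and exact consistency. Section~\ref{sec:examples} gives examples, Section~\ref{sec:compare} compares with earlier methods, and Section~\ref{sec:concl} concludes.

\section{A black-box model and a sampling problem}\label{sec:problem}

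A \emph{model} is a probability measure $\prior$ on a standard Borel space $\Lambda$ together with a measurable map $Q:\Lambda\to\mathbb R^m$. We write $\nu=\prior\circ Q^{-1}$. The observed measure $\obs$ is carried by a box, rescaled to $\D=[0,1]^m$, and has a given density $g\le G$.

\subsection{Defining the sampling problem}

Fix $0<a<1<b$, $s>0$ and $L>0$.

\begin{assumption}\label{as:bounds}
The restriction of $\nu$ to $\D$ has a Lebesgue density $p$ with $a\le p\le b$.
\end{assumption}

\begin{assumption}\label{as:smooth}
On $\D$, the density $p$ has continuous partial derivatives up to order $\lceil s\rceil-1$. Those of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.
\end{assumption}

Nothing is assumed about $\nu$ outside $\D$, where the ratio in \eqref{eq:post} is taken to be zero. Assumption~\ref{as:bounds} implies the domination condition of \cite[Assumption 2]{BJW}, whose best constant is
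\[
M=\esssup_{\D}\,g/p\in[1,G/a].
\]
Let $\mathcal M$ be the class of models satisfying both assumptions.

\begin{definition}
An $(n,N)$-\emph{sampler} is a measurable randomized procedure that may use the prior, evaluates $Q$ at no more than $N$ adaptively chosen points, and returns $(\lambda_1^*,\dots,\lambda_n^*)\in\Lambda^n$. It is a \emph{selection sampler} if it evaluates $Q$ only at independent prior draws and returns only such draws. Its \emph{error} is
\[
d_{TV}\bigl(\operatorname{Law}(\lambda_1^*,\dots,\lambda_n^*),\,(\post)^{\otimes n}\bigr).
\]
The infimum over samplers of the supremum of the error over $\mathcal M$ is $\mathcal E(n,N)$.
\end{definition}

As in \cite{BJW}, $d_{TV}$ is the $L^1$ distance, so its maximum is $2$ and Pinsker's inequality reads $d_{TV}^2\le2\,\mathrm{KL}$. The law above includes the randomness of all model evaluations. A small error therefore means that no test can reliably tell the output from independent draws from \eqref{eq:post}.

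\subsection{Local polynomial averages}

Fix an integer $r\ge s$. Let $\Kn(u,v)$ be the kernel of the orthogonal projection of $L^2([0,1]^m)$ onto the polynomials of degree less than $r$. Choose $B\ge2$ with
\[
|\Kn(u,v)|\le B,\qquad |\Kn(u,v)-\Kn(u',v)|\le B|u-u'|_\infty .
\]
For a cube $I\subset\D$, let $\Kn_I$ be $\Kn$ transported affinely to $I\times I$, and put
\[
\Pi_Ip(x)=\frac1{|I|}\int_I\Kn_I(x,y)p(y)\,dy,\qquad x\in I .
\]
This operator has sup-norm at most $B$ and reproduces the Taylor polynomial of $p$ of degree $\lceil s\rceil-1$. Hence Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:taylor}
\sup_I|p-\Pi_Ip|\le C\,\operatorname{side}(I)^s .
\end{equation}
We write $I_j(x)$ for the dyadic cube of level $j$, that is, of side $2^{-j}$, containing $x$, and $\Pi_jp(x)=\Pi_{I_j(x)}p(x)$. Unless stated otherwise, positive constants $c,C,c_0$ depend only on $m,r,s,L,a,b,G$.

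\section{A sampler that does not estimate the push-forward}\label{sec:upper}

The construction rests on a theorem of Nacu and Peres \cite[Theorem 2]{NP}. A \emph{$t$-coin} is a Bernoulli variable with mean $t$.

\begin{theorem}[Nacu--Peres]\label{thm:NP}
Let $f$ be real analytic on a closed interval contained in $(0,1)$, with values in $(0,1)$. There is an algorithm, called a factory, that reads independent $t$-coins, for unknown $t$ in the interval, and returns an $f(t)$-coin. For each $t$, the number $T$ of coins read has an exponential tail.
\end{theorem}

The tail bound is uniform in $t$. Indeed, $\{T>k\}$ depends on only $k$ coins, so
\[
\PP_{t'}(T>k)\le\max\Bigl\{\frac{t'}t,\frac{1-t'}{1-t}\Bigr\}^k\,\PP_t(T>k),
\]
and compactness applies.

\subsection{Coins from model outputs}

A \emph{token} of a cube $I$ is a Poisson process on $I$ with intensity $p/|I|$. Given a token and a point $x\in I$, a \emph{round} is the following experiment. It adapts the two-coin algorithm of \cite{GLR} to the signed kernel $\Kn_I$. Put
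\[
k_0(y)=\frac{\max\{\Kn_I(x,y),0\}}B,\qquad k_1(y)=\frac{\max\{-\Kn_I(x,y),0\}}B .
\]
Draw a fair bit $\zeta$, and mark each point $y$ of the token independently with probability $k_\zeta(y)$. If no point is marked, the round delivers $\zeta$. Otherwise it delivers nothing.

\begin{lemma}\label{lem:round}
A round delivers a bit with probability $v_I(x)\ge e^{-b}$. Given that it does, the bit is a $\sigma(\Pi_Ip(x)/B)$-coin, where $\sigma(u)=1/(1+e^{-u})$.
\end{lemma}

\begin{proof}
Given $\zeta$, the number of marked points is Poisson with mean $u_\zeta=|I|^{-1}\int_Ik_\zeta p\le b$. So the value $z\in\{0,1\}$ is delivered with probability $e^{-u_z}/2$. The conditional probability of $1$ is $\sigma(u_0-u_1)$, and $u_0-u_1=\Pi_Ip(x)/B$.
\end{proof}

Fix a factory for
\begin{equation}\label{eq:f}
f(t)=\frac{a}{2B\,\sigma^{-1}(t)},\qquad t\in[\sigma(a/B),\sigma(b/B)] .
\end{equation}
It turns $\sigma(p(x)/B)$-coins into an $a/(2p(x))$-coin. We feed it the slightly different coins of Lemma~\ref{lem:round}.

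\subsection{The algorithm and its error}

Let $\kappa$ be an integer, fixed in the proof below. Let $J$ be the largest integer with $(4\kappa+1)2^{Jm}\le N$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item For each $j=0,\dots,J$, draw $\kappa$ independent batches of prior samples, each of Poisson size with mean $2^{jm}$. Abort if the total size exceeds $4\kappa2^{Jm}$. Otherwise evaluate $Q$ on all samples. The outputs of a level-$j$ batch that lie in a level-$j$ cube form one token of that cube.
\item For $i=1,\dots,2^{Jm}$, draw a proposal $\lambda_i\sim\prior$ and compute $x_i=Q(\lambda_i)$. Reject it if $x_i\notin\D$. Otherwise:
\begin{enumerate}
\item Run the factory \eqref{eq:f} on the bits delivered by successive rounds at $x_i$. Each round consumes an unused token of the smallest cube $I_j(x_i)$, $j\le J$, that still has one. Abort if there is none.
\item If the factory returns $1$, accept $\lambda_i$ with probability $g(x_i)/G$.
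\end{enumerate}
\item Stop as soon as $n$ proposals are accepted, and return them. Abort if the proposals run out first.
\end{enumerate}
On aborting, the algorithm returns $n$ copies of one prior draw. It is a selection sampler and uses at most $N$ evaluations.

\begin{theorem}\label{thm:upper}
Let $\eta=4^{-r-1}$. There are $\kappa,c_0,C$, depending only on $m,r,a,b,G$, such that under Assumption~\ref{as:bounds} alone, and for $1\le n\le c_0N$, the error of Algorithm 1 is at most
\begin{equation}\label{eq:oracle}
C\sqrt n\,\Bigl(\eta^J+\sum_{j=0}^J\eta^{J-j}\|p-\Pi_jp\|_{L^2(\D)}^2\Bigr)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\alpha=a/(2G)$. Once $\kappa$ is fixed, we take $c_0=\alpha/(2^{m+1}(4\kappa+1))$, so that $J\ge0$ and $n\le\alpha2^{Jm}/2$.

The total size of the batches is Poisson with mean at most $2\kappa2^{Jm}$. Ignoring the cap on this size therefore changes the error by at most $2e^{-c2^{Jm}}$, and we do so. All tokens are then independent Poisson processes with the required intensities.

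Call the record of proposals, round outcomes and acceptance decisions the \emph{transcript}. It has bounded length and determines the output of a run that does not abort. Each token is used at most once, so conditionally on the transcript so far, every round has the law given in Lemma~\ref{lem:round}.

\emph{Step 1: an ideal run.} In the ideal run, a round at $x$ with a token of $I$ still delivers with probability $v_I(x)$, but the delivered bit is a $\sigma(p(x)/B)$-coin. To realize it, take an infinite sequence of independent proposals. Give each proposal with $x_i\in\D$ the following conditionally independent variables:
\begin{itemize}
\item an infinite sequence of $\sigma(p(x_i)/B)$-coins, of which the factory would read $T_i$;
\item uniform variables $U_{i1},U_{i2},\dots$ on $[0,1]$;
\item a $g(x_i)/G$-coin.
\end{itemize}
Its $k$th round, if served by $I$, delivers the next unread coin when $U_{ik}\le v_I(x_i)$.

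Call the proposal \emph{good} if both the factory, applied to the infinite sequence, and the last coin return $1$. Given $\lambda_i$, this has probability $\alpha g(x_i)/p(x_i)$. So proposals are good independently with probability $\alpha$, and the first $n$ good ones have law $(\post)^{\otimes n}$. The ideal run returns exactly these unless it aborts.

Proposal $i$ is examined only on the event $E_i$ that fewer than $n$ earlier proposals are good. This event is independent of $x_i$. By Chernoff's bound, $\PP(E_i)\le e^{-\alpha(i-1)/8}$ when $\alpha(i-1)\ge2n$. Thus
\begin{equation}\label{eq:Ei}
\sum_i\PP(E_i)^{1/2}\le Cn,
\end{equation}
and the proposals run out with probability at most $e^{-\alpha2^{Jm}/8}$.

\emph{Step 2: the demand for tokens.} For $x_i\in\D$, let $D_i$ be the first $k$ for which $T_i$ of the variables $U_{i1},\dots,U_{ik}$ are at most $e^{-b}$. Since $v_I\ge e^{-b}$, proposal $i$ requests at most $D_i$ tokens, whichever cubes serve it. The variable $D_i$ is a sum of $T_i$ independent geometric variables that are independent of $T_i$. The uniform tail bound for $T_i$ gives $\theta>0$ such that
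\[
\E[e^{\theta D_i}\mid x_i=x]\le2\qquad\text{for all }x\in\D .
\]
Choose $\kappa$ with $2^{m+2}e^be^{-\theta\kappa}\le\eta^2$.

Fix $i\le2^{Jm}$. For cubes of level $J$ and of lower level, respectively, define
\[
W_i(I)=\sum_{l\le i:\ x_l\in I}D_l,\qquad
W_i(I)=\sum_{I'\text{ child of }I}(W_i(I')-\kappa)^+ .
\]
A cube serves its first $\kappa$ requests and passes the rest to its parent. By induction on the level, $W_i(I)$ bounds the number of requests from proposals $1,\dots,i$ that reach $I$. We claim that
\begin{equation}\label{eq:load}
\E\bigl[W_i(I_j(x))^2\mid x_i=x\bigr]\le C\eta^{2(J-j)} .
\end{equation}

To prove this, keep proposal $i$ at $x$ and replace the earlier proposals by a Poisson number of independent ones with mean $2^{Jm}$. Call the resulting loads $\widetilde W(I)$. Loads increase when proposals are added, and the Poisson number is at least $2^{Jm}$ with probability at least $1/2$. So the left side of \eqref{eq:load} is at most $2\,\E\widetilde W(I_j(x))^2$.

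The loads $\widetilde W$ of disjoint cubes are independent. Let $z_j$ be the maximum of $\E e^{\theta\widetilde W(I)}-1$ over cubes of level $j$. The compound Poisson formula gives $z_J\le2e^b$. For $w\ge0$,
\[
e^{\theta(w-\kappa)^+}-1\le e^{-\theta\kappa}(e^{\theta w}-1).
\]
Hence, as long as $z_{j+1}\le2e^b$,
\[
z_j\le(1+e^{-\theta\kappa}z_{j+1})^{2^m}-1\le2^{m+1}e^{-\theta\kappa}z_{j+1}\le\eta^2z_{j+1}.
\]
Therefore $z_j\le2e^b\eta^{2(J-j)}$. Since $w^2\le2\theta^{-2}(e^{\theta w}-1)$, this proves \eqref{eq:load}.

Combining \eqref{eq:Ei} and \eqref{eq:load} by the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rounds}
\sum_{i\le2^{Jm}}\E\bigl[\mathbf 1_{E_i}W_i(I_j(x))\mid x_i=x\bigr]\le Cn\,\eta^{J-j}.
\end{equation}
If proposal $i$ finds no token, then $E_i$ occurs and $W_i(\D)\ge1$. By \eqref{eq:rounds} with $j=0$, the ideal run aborts for lack of tokens with probability at most $Cn\eta^J$.

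\emph{Step 3: comparing the two runs.} The transition laws of the two transcripts differ only in the delivered bits. The second derivative of $\log(1+e^u)$ is at most $1/4$, so the KL divergence between a $\sigma(u)$-coin and a $\sigma(u')$-coin is at most $(u-u')^2/8$. A round at $x$ served at level $j$ thus contributes at most $(p(x)-\Pi_jp(x))^2/(8B^2)$. The chain rule, with expectations under the ideal run, and \eqref{eq:rounds} give
\[
\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\le Cn\sum_{j=0}^J\eta^{J-j}\int_\D(p-\Pi_jp)^2\,p\,dx .
\]
By Pinsker's inequality, the error is at most $\sqrt{2\,\mathrm{KL}}+Cn\eta^J+Ce^{-c2^{Jm}}$. The last term is at most $C\eta^J$. Since the error never exceeds $2$, the term $Cn\eta^J$ may be replaced by $C(n\eta^J)^{1/2}$. This gives \eqref{eq:oracle}.
\end{proof}

\begin{corollary}\label{cor:rate}
For models in $\mathcal M$ and $1\le n\le c_0N$, the error of Algorithm 1 is at most $C\sqrt n\,N^{-s/m}$. Under Assumption~\ref{as:bounds} alone, it tends to zero as $N\to\infty$ for each fixed $n$.
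\end{corollary}

\begin{proof}
For the first statement, insert \eqref{eq:taylor} in \eqref{eq:oracle} and use $4^s\eta\le1/4$ and $2^{Jm}\asymp N$. The second follows from $\|p-\Pi_jp\|_{L^2}\to0$.
\end{proof}

Algorithm 1 uses neither $s$ nor $L$. It attains this rate for all $s\le r$ at once, with no bandwidth to select.

\section{Optimality of the sampler}\label{sec:lower}

A sampler that returns a point has seen an output there, which is evidence that $p$ is slightly larger there than nearby. Below the scale $N^{-1/m}$, it cannot collect enough contrary evidence to cancel this bias. We make this precise with a hypercube construction of the usual kind \cite{Tsy}. It is important here that each bump has one sign.

Fix a smooth $\phi$, compactly supported in $(0,1)^m$, with $0\le\phi\le1$ and with $\{\phi=1\}$ of volume $v\ge1-1/(2G)$. Divide $\D$ into $K=k^m$ equal cubes. Let $\phi_i$ be $\phi$ transported to the $i$th cube, and put $A_i=\{\phi_i=1\}$. Then
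\begin{equation}\label{eq:plateau}
\sum_i\obs(A_i)\ge\frac12,\qquad \obs(A_i)\le\frac GK .
\end{equation}
For $\omega\in\{-1,0,1\}^K$, define a probability density on $\D$ by
\begin{equation}\label{eq:family}
p_\omega=\frac1{Z_\omega}\Bigl(1+\eps\sum_i\omega_i\phi_i\Bigr),\qquad \eps=c_1k^{-s},
\end{equation}
where $Z_\omega\in[1-\eps,1+\eps]$. The H\"older seminorm of $\sum_i\omega_i\phi_i$ is $O(k^s)$. So for a small enough $c_1\le1/8$, every $p_\omega$ satisfies both assumptions, for every $k$.

\begin{lemma}\label{lem:signs}
If $\omega_1,\dots,\omega_\ell$ are independent signs with means at least $u\ge0$, then
\[
\E\sign(\omega_1+\dots+\omega_\ell)\ge c\min\{1,u\sqrt\ell\}
\]
for an absolute constant $c$, where $\sign0=0$.
\end{lemma}

\begin{proof}
The expectation increases with each mean. Let $h(t)$ be its value when all means equal $t$, and let $S'$ be a sum of $\ell-1$ such signs. Then $h(0)=0$, and the estimate for central binomial coefficients gives
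\[
h'(t)=\frac\ell2\,\E\bigl[\sign(S'+1)-\sign(S'-1)\bigr]\ge\frac\ell2\,\PP(|S'|\le1)\ge c\sqrt\ell\,(1-t^2)^{\ell/2}.
\]
Integrate from $0$ to $\min\{u,1/(2\sqrt\ell)\}$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every observed density $g\le G$, all sufficiently large $N$ and all $1\le n\le N$,
\[
\mathcal E(n,N)\ge c\min\{1,\sqrt n\,N^{-s/m}\}.
\]
\end{theorem}

\begin{proof}
Take the uniform prior on $\Lambda=[0,1)^m$ and a sampler with worst-case error $e$. Let it also evaluate $Q$ at its outputs, and let it never query a point twice. It then makes at most $2N$ queries, and the values $Y_l=Q(\lambda_l^*)$ are among the answers. By consistency of \eqref{eq:post}, the law of $Y=(Y_1,\dots,Y_n)$ is within $e$ of $(\obs)^{\otimes n}$.

\emph{Step 1: reduction to independent answers.} Fix $\omega$ and a Borel map $\Phi$ that carries the prior to $p_\omega$. Divide $\Lambda$ into $\ell^m$ equal cubes $F$, draw independent uniform shifts $U_F\in[0,1)^m$, and set
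\[
Q(\lambda)=\Phi(\ell\lambda+U_F\bmod1),\qquad\lambda\in F .
\]
For every value of the shifts, the push-forward density is $p_\omega$. By convexity, the law of $Y$ averaged over the shifts is still within $e$ of $(\obs)^{\otimes n}$.

Couple this run with one whose answers are independent draws from $p_\omega$. The two agree until two queries fall in the same cube $F$. The law of the second run does not depend on $\ell$, and it makes finitely many distinct queries. So the probability of disagreement tends to zero as $\ell\to\infty$. Hence, for every $\omega$, the law of $Y$ under independent answers is within $e$ of $(\obs)^{\otimes n}$.

\emph{Step 2: the conditional law of the signs.} Take $k=\lceil(\max\{8,G\}N)^{1/m}\rceil$, so that $\eps\asymp N^{-s/m}$. Let $\omega$ be uniform on $\{-1,1\}^K$. Given $\omega$, let $\xi$ be a Poisson process on $\D$ with intensity $4N(1+\eps\sum_i\omega_i\phi_i)$. Except with probability at most $\tau=e^{-cN}$, it has at least $2N$ points. In that case we give them to the sampler in random order, and they are independent answers with density $p_\omega$.

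Let $S$ be the set of $i$ such that $A_i$ contains some $Y_l$. If $\xi$ has too few points, put $S=\emptyset$. Condition on $\xi$, its ordering and the sampler's internal randomness. Then $S$ is fixed, and the $\omega_i$ are independent because the Poisson likelihood factors over the cubes. For $i\in S$, the process has a point where $\phi_i=1$. So the log-odds of $\omega_i=1$ are
\[
\sum_{x\in\xi}\log\frac{1+\eps\phi_i(x)}{1-\eps\phi_i(x)}-8N\eps\int\phi_i\ \ge\ 2\eps-\frac{8N\eps}K\ \ge\ \eps .
\]
The conditional mean of $\omega_i$ is therefore at least $\tanh(\eps/2)\ge\eps/4$.

\emph{Step 3: a test.} Put
\[
\Psi=\mathbf 1\{|S|\ge n/8\}\,\sign\Bigl(\sum_{i\in S}\omega_i\Bigr).
\]
Suppose first that $Y\sim(\obs)^{\otimes n}$ independently of $\omega$. Then $\E\Psi=0$. Also $n\obs(A_i)\le1$, so \eqref{eq:plateau} gives
\[
\E|S|=\sum_i\bigl(1-(1-\obs(A_i))^n\bigr)\ge\frac n2\sum_i\obs(A_i)\ge\frac n4 .
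\]
Since $|S|\le n$, it follows that $\PP(|S|\ge n/8)\ge1/8$.

For the actual run, Step 1 therefore gives $\E\Psi\le e+\tau$ and $\PP(|S|\ge n/8)\ge1/8-e-\tau$. Step 2 and Lemma~\ref{lem:signs} now imply
\[
e+\tau\ge c\min\{1,\eps\sqrt n\}\,(1/8-e-\tau).
\]
Thus $e+\tau\ge c\min\{1,\eps\sqrt n\}$, with a smaller $c$. As $\tau=o(\eps)$, the theorem follows.
\end{proof}

Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower} prove \eqref{eq:main}, after decreasing $c_0$ so that $c_0N\ge1$ forces $N$ to be large enough. In particular, for $s\le m/2$ the worst-case error cannot vanish when $n$ is a fixed fraction of $N$.

\section{Computational considerations}\label{sec:comp}

Algorithm 1 has the optimal order, but it returns only a small fraction of its draws and it is not exact. We take up these two points in turn.

\subsection{Attaining the optimal yield}

When $p$ is known, rejection sampling keeps a fraction $1/M$ of the draws. For $s>m/2$, the next theorem shows that not knowing $p$ costs asymptotically nothing.

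\begin{theorem}\label{thm:yield}
Let $0<\delta<1$.
\begin{enumerate}
\item[(i)] There is a selection sampler, using neither $p$ nor $M$, whose error is at most
\[
C_\delta\sqrt n\,\Bigl(\frac{\log N}N\Bigr)^{s/m}
\]
for every model in $\mathcal M$ and all $1\le n\le(1-\delta)N/M$.
\item[(ii)] For a fixed model in $\mathcal M$ and $n\ge(1+\delta)N/M$, the error of every selection sampler tends to $2$ as $N\to\infty$, even if $p$ is known.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Constants may now depend on $\delta$. Since $N\ge2$, enlarging $C_\delta$ lets us assume that $N$ is large. We use a small constant $\gamma$ and a large constant $\Gamma$, chosen below in that order.

Divide $\D$ into coarse cubes $I$ of side $H=1/\lfloor(N/(\Gamma\log N))^{1/m}\rfloor$. Divide each of these into $\lceil4B/\gamma\rceil^m$ fine cubes $F$, with centers $x_F$. Put $\tilde p=\Pi_Ip$ on $I$. By \eqref{eq:taylor}, $p/\tilde p=1+O(H^s)$. The densities in $\mathcal M$ are equicontinuous, so all $o(1)$ terms below are uniform.

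\emph{Step 1: a correction that is rarely invoked.} Let $x\in F\subset I$. A \emph{helper} is a draw $Y$ from $\nu$ conditioned on $I$. We have
\[
t(x):=\E\,\Kn_I(x,Y)=\frac{\tilde p(x)|I|}{\nu(I)}=1+o(1),
\]
so we may assume $t(x)\in[1/2,3/2]$. A coin tossed with probability $(1+\Kn_I(x,Y)/B)/2$ is a $(1+t(x)/B)/2$-coin. Theorem~\ref{thm:NP} turns such coins into a $1/(4t(x))$-coin $Z$. With one more helper $Y'$, set $V=\Kn_I(x,Y')-\Kn_I(x_F,Y')$. Then
\[
|V|\le\gamma/4,\qquad 4\,\E[ZV]=1-\tilde p(x_F)/\tilde p(x).
\]
The number of helpers used has a uniform exponential tail and mean at most $C_1$, where $C_1$ depends only on $B$.

Test $x$ as follows. With probability $1-2\gamma$ it passes at once. Otherwise generate $Z$ and $V$, and let it pass with probability $1/2-2(1-\gamma)ZV/\gamma$, which lies in $[0,1]$. The total probability of passing is
\begin{equation}\label{eq:pass}
(1-\gamma)\,\tilde p(x_F)/\tilde p(x).
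\end{equation}

\emph{Step 2: the sampler.} Evaluate $Q$ at $N$ prior draws. Reserve $\lceil8C_1\gamma N\rceil$ of them as helpers, queued by coarse cube. The others are \emph{candidates}, queued by fine cube. Discard draws with output outside $\D$. Put
\[
w=g+\gamma,\qquad w(F)=\int_Fw,\qquad w_F^*=\esssup_Fw .
\]
Repeat the following \emph{request} until $n$ points have been returned, and abort if a queue runs out.
\begin{enumerate}
\item Choose a fine cube $F$ with probability $w(F)/(1+\gamma)$.
\item Take unused candidates from $F$ until one succeeds. A candidate with output $x$ succeeds if it passes the test of Step 1, run with unused helpers, and an independent $w(x)/w_F^*$-coin equals $1$.
\item Return the successful candidate with probability $g(x)/w(x)$.
\end{enumerate}

\emph{Step 3: unlimited queues.} Given their lengths, the queues are independent, and each consists of independent draws from the appropriate conditional law. Extend them to infinite sequences independent of the lengths. Requests are then independent and identically distributed. By \eqref{eq:pass}, the subprobability law of the point returned by one request is $(1+\gamma)^{-1}\rho(Q(\lambda))\,d\post(\lambda)$, where
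\[
\rho(x)=\frac{p(x)}{\tilde p(x)}\cdot\frac{w(F)}{\int_Fwp/\tilde p}=1+O(H^s),\qquad x\in F .
\]
So the returned points are independent, each with density $1+O(H^s)$ relative to $\post$. Each has $\chi^2$ divergence, and hence KL divergence, $O(H^{2s})$ from $\post$. The joint error is $O(\sqrt n\,H^s)$.

\emph{Step 4: the queues suffice.} Let $\beta_F$ be the success probability of a candidate in $F$. Since $w_F^*\le M(1+\gamma/a)\sup_Fp$,
\[
\nu(F)\beta_F=\frac{(1-\gamma)\tilde p(x_F)}{w_F^*}\int_F\frac{wp}{\tilde p}\ \ge\ (1-o(1))\,\frac{1-\gamma}{1+\gamma/a}\cdot\frac{w(F)}M .
\]
Choose $\gamma\in(0,1/2)$ so small that
\[
\frac{(1-9C_1\gamma)(1-\gamma)}{1+\gamma/a}>1-\frac\delta4,\qquad \frac{1-\delta/2}{1+\gamma}>1-\delta .
\]
Put $n'=\lfloor(1-\delta/2)N/M\rfloor$, $q_F=(1-\delta/3)Nw(F)/M$ and $c_F=\lfloor(1-9C_1\gamma)N\nu(F)\rfloor$. Let the unlimited process run forever, and consider the following events, for all $F$ and $I$.
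\begin{itemize}
\item The first $n'$ requests return at least $(1-\delta)N/M$ points, and at most $q_F$ of these requests choose $F$.
\item The actual queue of $F$ has length at least $c_F$, and at least $q_F$ of its first $c_F$ candidates succeed.
\item The cube $I$ holds at most $2N\nu(I)$ actual candidates and at least $6C_1\gamma N\nu(I)$ actual helpers.
\item The first $\lfloor2N\nu(I)\rfloor$ tests in $I$ use at most $6C_1\gamma N\nu(I)$ helpers.
\end{itemize}
If all of these occur, no queue runs out before $n$ points are returned.

The counts in the first three items are binomial. The last is a sum of terms that, conditionally on the past, have uniform exponential tails and mean at most $2\gamma C_1$. In every case the threshold is at least $cNH^m$ and is separated from the mean by a fixed factor in the favorable direction. By Chernoff's bound, each event fails with probability at most $e^{-cNH^m}\le N^{-c\Gamma}$, with $c$ independent of $\Gamma$. There are $O(N)$ events. For large $\Gamma$, the probability of aborting is $O(N^{-s/m})$, which proves (i).

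(ii) Choose $M'<M$ with $(1+\delta)M'>M$, and let $A=\{x\in\D:g(x)>M'p(x)\}$. Then $\nu(A)>0$ and $\obs(A)\ge M'\nu(A)$. By the law of large numbers, $n$ independent posterior draws have at least $(1-o(1))(1+\delta)(M'/M)N\nu(A)$ distinct outputs in $A$, with probability tending to one. The $N$ prior draws have only $(1+o(1))N\nu(A)$. The number of distinct outputs in $A$ therefore separates the two laws.
\end{proof}

\subsection{Exact consistency}

By Theorem~\ref{thm:lower}, no fixed budget gives zero error on $\mathcal M$. A random budget does. A \emph{sequential rule} draws from the prior, stops after an almost surely finite number $T$ of draws, and returns one of them. Its decisions use only the QoI values and auxiliary randomness.

\begin{theorem}\label{thm:exact}
There is a sequential rule whose output has law exactly $\post$ for every model in $\mathcal M$. Every sequential rule with this property has $\E T=\infty$ when $p\equiv1$.
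\end{theorem}

\begin{proof}
We randomize a telescoping sum, as in unbiased multilevel estimation \cite{RG}. Fix $x\in\D$, and put $\Delta_0=\Pi_0p(x)$ and $\Delta_j=\Pi_jp(x)-\Pi_{j-1}p(x)$ for $j\ge1$. By \eqref{eq:taylor}, $\sum_j\Delta_j=p(x)$ and $|\Delta_j|\le C_22^{-js}$ for a known $C_2\ge b$.

Each $\Delta_j$ is the $\nu$-integral of a known function bounded by some $B_j>C_2$. So one evaluation gives a $(1+\Delta_j/B_j)/2$-coin. Theorem~\ref{thm:NP} turns these into a coin with mean $1/2+2^{js}\Delta_j/(4C_2)\in[1/4,3/4]$. Choosing $j$ with probability $(1-2^{-s})2^{-js}$ gives a coin with mean exactly
\[
\frac12+\frac{1-2^{-s}}{4C_2}\,p(x).
\]
A second factory turns independent copies of this coin into an $a/(2p(x))$-coin. Multiplying by a $g(x)/G$-coin gives exact rejection sampling for \eqref{eq:post}. Every stage ends almost surely.

For the second statement, let $Y$ be the QoI of the returned draw. Compare $p\equiv1$ with the density \eqref{eq:family} in which $\omega_i=1$ and all other entries vanish. The event $\{Y\in A_i\}$ is determined at time $T$ and has probability $\obs(A_i)$ under both densities. On this event, the likelihood ratio of the first $T$ outputs is at least $(1+\eps)(1+\eps/K)^{-T}$. If $\obs(A_i)>0$, Jensen's inequality under $p\equiv1$ gives
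\[
1\ge(1+\eps)\exp\Bigl(-\frac\eps K\,\E[T\mid Y\in A_i]\Bigr).
\]
Hence $\E[T\mid Y\in A_i]\ge K/2$. By \eqref{eq:plateau}, $\E T\ge K/4$, and $K$ is arbitrarily large.
\end{proof}

\section{Analytical examples}\label{sec:examples}

\subsection{Quadratic forms of Gaussian parameters}

In the convergence study of \cite[Section 6.4]{BJW}, the push-forward is a product of $m$ chi-squared densities and the observed density is uniform on a cube. For any compact cube inside $(0,\infty)^m$, both assumptions hold after rescaling, for every $s$ and suitable $a,b,L$. The kernel estimate used there converges at rate $N^{-2/(m+4)}$.

With piecewise linear kernels ($r=2$), Corollary~\ref{cor:rate} gives a one-sample error of $O(N^{-2/m})$. For a single QoI, the guarantee improves from $N^{-2/5}$ to $N^{-2}$. With $r>m/2$, Theorem~\ref{thm:yield} gives $\lfloor(1-\delta)N/M\rfloor$ samples with vanishing joint error.

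\subsection{A push-forward with jumps}

Let $m=1$, and let $p\in[a,b]$ be piecewise Lipschitz with finitely many jumps, as can happen for a piecewise smooth model. Assumption~\ref{as:smooth} fails, but $\|p-\Pi_jp\|_{L^2}^2=O(2^{-j})$. Theorem~\ref{thm:upper} then gives the error $O(\sqrt{n/N})$, without knowledge of where the jumps are.

\section{Comparison with earlier approaches}\label{sec:compare}

\subsection{Estimating the push-forward density}

Our error criterion averages over the model evaluations, whereas \cite[Theorem 5.1]{BJW} concerns one realization of an estimated posterior. The next result shows that the gain is not merely due to this averaging.

A \emph{plug-in scheme} uses $N$ independent draws from $\nu$ to construct a weight $\hat r\ge0$ with $0<\int_\D\hat r<\infty$. It then forms the probability measure $d\widehat P\propto\hat r(Q)\,d\prior$. The choice $\hat r=g/\hat p$ gives the approximate posterior of \cite{BJW}, normalized.

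\begin{proposition}\label{prop:plugin}
Let $g\equiv1$. For every sequence of plug-in schemes there are models in $\mathcal M$, depending on $N$, with the following properties.
\begin{enumerate}
\item[(i)] With probability tending to one, $d_{TV}(\widehat P,\post)\ge cN^{-s/(2s+m)}$.
\item[(ii)] If $n/N^{(4s+m)/(4s+2m)}\to\infty$, the error of $n$ conditionally independent draws from $\widehat P$ tends to $2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use \eqref{eq:family} with $k=\lceil N^{1/(2s+m)}\rceil$ and $\omega$ uniform on $\{-1,1\}^K$. Then $N\eps^2\le K/64$. The push-forward of $\widehat P$ gives $A_i$ the mass $u_i(1+\eps\omega_i)/Z'$, where $u_i=\int_{A_i}\hat r$ and $Z'>0$ is a normalizing constant. The observed mass of $A_i$ is $v/K$. Let $E$ be the event
\[
\sum_i\bigl|u_i(1+\eps\omega_i)/Z'-v/K\bigr|\le v\eps/4 .
\]
Guess $\omega_i=1$ if $u_i<Z'v/K$, and $\omega_i=-1$ otherwise. Each wrong guess contributes at least $\eps v/K$ to the sum. So on $E$, one of the at most $K+1$ sign vectors obtained by thresholding $(u_i)$ differs from $\omega$ in at most $K/4$ places.

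If the data were uniform and independent of $\omega$, this would have probability at most $(K+1)e^{-K/8}$, by Hoeffding's inequality. The likelihood ratio of the true joint law to that one has second moment at most $\max_\omega(\int p_\omega^2)^N\le e^{2N\eps^2}\le e^{K/32}$. By Cauchy--Schwarz, $\PP(E)\to0$. The same then holds for some deterministic sequence of vectors $\omega$, which proves (i).

For (ii), we use a consequence of \cite{VV}. Equality to a given distribution on $K+1$ points can be tested against all alternatives at $L^1$ distance at least $u$, with error probability at most $1/3$, from $O(\sqrt K/u^2)$ samples. Apply this with $u=v\eps/4$ to the sets $A_i$ and the complement of their union. Since $\sqrt K/\eps^2\asymp N^{(4s+m)/(4s+2m)}$, we can take a majority vote over a diverging number of repetitions. With probability tending to one, it accepts exact posterior samples and, outside $E$, rejects samples from $\widehat P$.
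\end{proof}

Thus no better density estimator can improve the order obtained from \cite[Theorem 5.1]{BJW}. Moreover, for $s>m/2$ and $n=\lfloor c_0N\rfloor$, the worst-case error of every plug-in scheme tends to its maximum, while that of Algorithm 1 tends to zero. Part (ii) concerns independent draws from $\widehat P$. It does not cover the variant in \cite{BJW} that applies rejection to the same draws used to build $\hat p$.

\subsection{Binning, matching and related sampling problems}

Partitioning the output space and assigning each cell its observed mass is an established device for this inverse problem \cite{BBW}. The request step in Theorem~\ref{thm:yield} is of this kind. By itself it is only first-order accurate within a cell, and the correction \eqref{eq:pass} supplies the higher order.

Bias at the nearest-neighbor scale is familiar from matching estimators \cite{AI} and their polynomial refinements \cite{HM}. Those methods estimate a given expectation under regularity of a regression function. Here the whole joint law of the parameters is controlled, and the conditional laws of $\lambda$ given $Q(\lambda)$ need no regularity.

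The principle that sampling can be cheaper than learning appears in sampling correctors \cite{CGR} and sample amplification \cite{AGSV}. It also underlies debiased conditional sampling with a known likelihood and a sampled prior \cite{CL}. The complexity of approximate rejection sampling with a known density ratio is studied in \cite{BP}. In our problem the target density is known and the proposal density is not.

\section{Conclusion}\label{sec:concl}

The consistent posterior of \cite{BJW} can be sampled without computing the push-forward of the prior. The optimal error for $n$ samples from $N$ evaluations has order $\min\{1,\sqrt n\,N^{-s/m}\}$. Above the threshold $s=m/2$, ignorance of the push-forward does not reduce the asymptotic yield.

Our results count model evaluations only, and the constants, which deteriorate with $m$, have not been optimized. They also require two-sided bounds on $p$ over a box, which is stronger than the domination condition in \cite{BJW}. We leave open the optimal rates when $p$ vanishes or is unbounded there, and whether the logarithm in Theorem~\ref{thm:yield} can be removed.

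\end{document}
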